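# Confidence functions and unions of belief sets: the complexity of accepted beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

An event is accepted in a context when it is more likely there than its negation. Requiring the accepted events to be deductively closed in every context excludes most numerical representations of uncertainty. This paper asks what is recovered, on a set of $n$ states, when they may form a union of at most $k$ deductively closed sets. For fixed $k$, we show that the beliefs accepted by any monotonic set-function with this property, in all contexts together, have a description of polynomial size. For $k\ge3$ and functions without ties between disjoint events, the worst-case size is $n^{k-1}$ bits, up to a factor $O(\log n)$. Big-stepped belief functions with focal sets of at most $k-1$ states represent all such functions. When ties are allowed, the exponent lies between $k-1$ and $k$ for plausibility functions, between $k-1$ and $k+1$ for belief functions, and between $k-1$ and $\lceil 3k/2\rceil+1$ in general. Probabilities gain far less: a ranking of the states and $O(n)$ further bits suffice.

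## 1. INTRODUCTION

Logical and numerical models of belief are hard to reconcile. The lottery paradox (Kyburg 1961) shows that a conjunction of probable propositions need not be probable. Dubois, Fargier and Prade (1998) showed how far the difficulty extends. If accepted propositions must form a deductively closed set in every context, then possibility theory survives, but only very special probabilities and belief functions do. At the end of their paper they suggest a remedy, which is to let the accepted propositions form a *union* of deductively closed sets.

With no bound on the number of sets, every confidence function meets this requirement. We therefore allow at most $k$ sets in each context, and ask two questions:

- how many patterns of conditional belief become possible, and do they still have an economical representation?
- does the relaxation benefit all uncertainty theories alike?

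Call the beliefs accepted by a function, in all contexts together, its *policy*. The binary logarithm of the number of policies in a class is the number of bits needed to describe one of them. For $n$ states and fixed $k\ge3$ we obtain the following bounds.

| Class, with at most $k$ belief sets per context | Lower bound (bits) | Upper bound (bits) |
|---|---|---|
| Probabilities | $\log n!$ | $\log n!+O(n)$ |
| Confidence functions without ties | $\Omega(n^{k-1})$ | $O(n^{k-1}\log n)$ |
| Plausibility functions | $\Omega(n^{k-1})$ | $O(n^{k}\log n)$ |
| Belief functions | $\Omega(n^{k-1})$ | $O(n^{k+1}\log n)$ |
| All confidence functions | $\Omega(n^{k-1})$ | $O(n^{\lceil 3k/2\rceil+1}\log n)$ |

Polynomial size is not automatic. Exponentially many bits are needed if the bound on $k$ is dropped. They are also needed, already for $k=1$, if the numerical scale is replaced by a partial order.

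The closest earlier work concerns $k=1$. Its characteristic axiom is due to Dubois and Prade (1995) and to Friedman and Halpern (1996), and its theory is developed by Dubois, Fargier and Prade (1998, 2004). The corresponding big-stepped probabilities were identified by Snow (1999) and by Benferhat, Dubois and Prade (1999). Stability theories (Leitgeb 2014; Mierzewski 2025) retain a single closed set and change the rule of acceptance. Belief states made of several closed fragments go back at least to Lewis (1982) and Fagin and Halpern (1988).

Dubois, Prade and Rico (2013) study set-functions that are maxima of a bounded number of necessity measures. This bounds the number of closed sets at each fixed *threshold*, which neither implies nor follows from our condition (Example 2). To our knowledge, the present condition has not been studied for $k>1$.

Section 2 fixes the notation, and Section 3 defines the relaxed form of acceptance. Section 4 proves the general representation theorem. Section 5 determines the exponent for functions without ties. Section 6 deals with probabilities.

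## 2. BACKGROUND

### 2.1 CONFIDENCE FUNCTIONS

Let $S$ be a set of $n$ states, whose subsets are called events. We write $A+s$ and $A-s$ for the addition and deletion of one state. Logarithms are binary.

A *confidence function* is a real-valued function $f$ on events such that $A\subseteq B$ implies $f(A)\le f(B)$, and $f(\emptyset)<f(S)$. Only the order of its values matters, so we do not insist on normalization. It is *tie-free* if $f(A)\ne f(B)$ whenever $A$ and $B$ are disjoint and not both empty.

A probability distribution $\mu$ on the non-empty events defines a belief function $Bel(A)=\sum_{F\subseteq A}\mu(F)$ and a plausibility function $Pl(A)=1-Bel(S\setminus A)$ (Shafer 1976). The events with positive mass are the *focal sets*. We call $Bel$ *big-stepped* if its focal sets can be listed so that each mass exceeds the sum of the preceding ones.

Consider the following properties, for pairwise disjoint $A,B,C$ (Wong et al. 1991; Dubois, Fargier and Prade 1998):

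- *Weak AND:* $f(A\cup B)>f(B)\ \Rightarrow\ f(A\cup B\cup C)>f(B\cup C)$.
- *Weak OR:* $f(A\cup B\cup C)>f(B\cup C)\ \Rightarrow\ f(A\cup B)>f(B)$.

Belief functions are supermodular and hence satisfy Weak AND. Plausibility functions are submodular and hence satisfy Weak OR.

### 2.2 ACCEPTED BELIEFS

A *context* is an event $C$. An event $A$ is *accepted in $C$* if
$$f(A\cap C)>f(C\setminus A).$$
This corresponds to Bayesian conditioning for probabilities, to Dempster conditioning for plausibility functions, and to geometric conditioning for belief functions.

The *policy* of $f$ records which events are accepted in which contexts. It amounts to the set of disjoint pairs $(A,B)$ with $f(A)>f(B)$. Two functions are *equivalent* if they have the same policy.

A *belief set* is a deductively closed family of events, that is, the family of all supersets of some event. Accepted events are always closed under supersets. They are closed under intersection in every context exactly when the acceptance axiom holds:

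*Ac:* for pairwise disjoint $A,B,C$, if $f(A\cup B)>f(C)$ and $f(A\cup C)>f(B)$, then $f(A)>f(B\cup C)$.

## 3. ACCEPTANCE WITH SEVERAL BELIEF SETS

**Definition 1.** *A* kernel *of a context $C$ is a minimal event accepted in $C$. The* width *of $f$ is the largest number of kernels of any context.*

The kernels of $C$ are non-empty subsets of $C$, and the accepted events are their supersets. A belief set made of accepted events cannot contain two kernels, since it would contain their intersection. Hence $f$ has width at most $k$ if and only if, in every context, its accepted events form a union of at most $k$ belief sets. Width 1 is axiom Ac.

From now on $k\ge2$, which covers width 1 as well. The next proposition adapts a standard observation on transversals of monotone Boolean functions.

**Proposition 1.** *Let $f$ have width at most $k$, and let $C$ be a context.*

1. *Any two kernels of $C$ intersect.*
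2. *If $H\subseteq C$ meets every kernel of $C$, then $f(H)\ge f(C\setminus H)$.*
3. *If $X\subseteq C$ and $f(X)\ge f(C\setminus X)$, then $X$ contains such a set $H$ with $|H|\le k$. If $X$ is accepted in $C$, one can take $|H|\le k-1$. In both cases $f(H)\ge f(C\setminus X)$.*

**Proof.** Disjoint kernels $T,T'$ would give $f(T)>f(C\setminus T)\ge f(T')$, and symmetrically $f(T')>f(T)$. This proves (1). In (2), $C\setminus H$ contains no kernel, so it is not accepted.

In (3), $C\setminus X$ is not accepted, so every kernel meets $X$. Choose one state of $X$ in each kernel. If $X$ is accepted, it contains a kernel $T$. Choose instead one state of $T\cap T'$ for each other kernel $T'$, or any state of $T$ if there is no other kernel. The last claim follows from (2) and monotonicity. ∎

### 3.1 EXAMPLES

**Example 1.** Number the states from 1 to $n\ge3$. Let $f(A)$ be the second largest number in $A$, or 0 if $|A|\le1$. In a context with at least three states, the kernels are the three pairs among its top three states. So $f$ has width 3. The three belief sets are pairwise consistent but jointly inconsistent, as in a lottery with three tickets.

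**Example 2.** The function equal to 1 on all non-empty events, and to 0 on $\emptyset$, has width 1. Yet it is not a maximum of fewer than $n$ necessity measures.

Conversely, split $S$ into halves $K_1,K_2$, with $n\ge4$ even. Let $f(A)=1$ if $A$ contains one of them, and $f(A)=0$ otherwise. This is a maximum of two necessity measures. But the context $S$ has $n$ kernels, namely the sets $K_i+s$ with $s\notin K_i$.

**Example 3.** Partial relations have no short description. Fix a state $z$ and an upward closed family $\mathcal U$ of non-empty subsets of $S-z$. Put $\hat A=A+z$ if $A-z\in\mathcal U$, and $\hat A=A$ otherwise. The relation defined by $A\succeq B$ iff $\hat A\supseteq\hat B$ is transitive and monotonic.

For disjoint events, $A\succ B$ holds exactly when $B=\emptyset\ne A$, or when $B=\{z\}$ and $A\in\mathcal U$. The premises of Ac therefore force $B$ or $C$ to be empty, and Ac holds. For $n\ge2$ there are at least $2^{\binom{n-1}{\lfloor n/2\rfloor}}$ choices of $\mathcal U$, and they give different policies.

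**Example 4.** Ties can carry information. Take $n=3m$ states $y_i,z_i,w_i$ for $1\le i\le m$, and arbitrary non-empty sets $K_i\subseteq\{w_1,\dots,w_m\}$. If $A$ contains no $y_i$ and no $z_i$, put $f(A)=0$. Otherwise let $i$ be the largest index such that $A$ meets $\{y_i,z_i\}$, and put

- $f(A)=3i+2$ if $A$ contains both $y_i$ and $z_i$;
- $f(A)=3i+1$ if $A$ contains $K_i+y_i$ but not $z_i$;
- $f(A)=3i$ otherwise.

Consider a context whose largest such index is $i$. If it contains only one of $y_i,z_i$, that state forms its only kernel. If it contains both, its kernels are $\{y_i,z_i\}$ and possibly $K_i+y_i$. Thus width 2 allows $(2^m-1)^m$ different policies, and kernels can be arbitrarily large.

## 4. A REPRESENTATION THEOREM

Example 4 shows that a policy of small width need not be determined by comparisons among small events. We show that the large events that matter are few.

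**Definition 2.** *An event $A$ is a* reason *if there is an event $W$, disjoint from $A$, such that $f(A)>f(W)\ge f(A-a)$ for all $a\in A$. The reason is* long *if $|A|>k$.*

Let $\mathcal F$ consist of all events with at most $k$ states and all long reasons. Define
$$f^*(X)=\max\{f(F):F\in\mathcal F,\ F\subseteq X\}.$$
This is the qualitative counterpart of a belief function, with the sum over focal sets replaced by a maximum (Grabisch 2004). In the absence of long reasons, $f^*$ is a $k$-maxitive measure.

**Theorem 1.** *Fix $k\ge2$, and let $f$ have width at most $k$. Then $f$ is equivalent to $f^*$, and $\sum_{F\in\mathcal F}|F|=O(n^{d})$, where*

- *$d=\lceil3k/2\rceil+1$ in general;*
- *$d=k+1$ if $f$ satisfies Weak AND, in particular for belief functions;*
- *$d=k$ if $f$ satisfies Weak OR, in particular for plausibility functions. In this case there is no long reason.*

*The implied constant depends only on $k$. In each case the policy of $f$ can be described with $O(n^d\log n)$ bits.*

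The idea is to recover each long reason as a kernel of a context that is determined by a few states. The device is similar in spirit to the fingerprints of Kleitman and Winston (1982).

Fix an enumeration of $S$. For disjoint events $Q$ and $Z$, define $G(Q,Z)$ greedily. Start from $Q$ and scan the states outside $Q\cup Z$ in order. Add a state whenever the enlarged set still has value $f(Q)$. Thus $G(Q,Z)$ contains $Q$, avoids $Z$, and has value $f(Q)$.

**Proposition 2.** *Let $A$ and $Q$ be disjoint, let $B=G(Q,A)$, and let $H\subseteq A$. If $M=B\cup(A\setminus H)$ satisfies $f(M)=f(Q)$, then $M=G(Q,H)$.*

**Proof.** We show by induction that the scan defining $G(Q,H)$ adds exactly the states of $M\setminus Q$. Let $s$ be the next state scanned. The current set consists of $Q$ and the earlier states of $M$.

If $s\in M$, the enlarged set lies between $Q$ and $M$, so $s$ is added.

If $s\notin M$, then $s\notin A\cup B$. So $s$ was scanned and rejected in the construction of $B$. The current set of that construction consisted of $Q$ and the earlier states of $B$, and is contained in the present one. By monotonicity, $s$ is rejected again. ∎

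**Proof of Theorem 1.** *Equivalence.* Clearly $f^*\le f$. Let $X$ and $Y$ be disjoint.

If $f(X)>f(Y)$, a minimal $A\subseteq X$ with $f(A)>f(Y)$ is a reason, so it belongs to $\mathcal F$. Hence $f^*(X)>f(Y)\ge f^*(Y)$.

If $f(X)\le f(Y)$, Proposition 1 in the context $X\cup Y$ gives $H\subseteq Y$ with $|H|\le k$ and $f(H)\ge f(X)$. Hence $f^*(Y)\ge f^*(X)$.

The events with at most $k$ states contribute $O(n^k)$ to the total size of $\mathcal F$. It remains to bound the contribution of the long reasons.

*A context for each long reason.* Let $A$ be a long reason, let $W$ be as in Definition 2, and put $t=f(W)$. Proposition 1 in the context $A\cup W$ gives $H_0\subseteq A$ with $|H_0|\le k-1$ and $f(H_0)\ge t$. All proper subsets of $A$ have value at most $t$. Therefore
$$f(H_0)=t\quad\text{and}\quad f(A-a)=t\ \text{ for every }a\in A\setminus H_0.\tag{1}$$

Among the events of value $t$ that are disjoint from $A$, choose $Q$ of minimum cardinality. Put $B=G(Q,A)$ and $C=A\cup B$. Then $f(B)=t$. The event $A$ is a kernel of $C$, because $f(A)>f(B)$ and $f(A-a)\le t\le f(B+a)$ for every $a\in A$.

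Suppose that $H\subseteq A$ satisfies $f(C\setminus H)=t$. Proposition 2 then gives $C=H\cup G(Q,H)$. Consequently,
$$\text{the pair }(Q,H)\text{ determines }A\text{ up to at most }k\text{ choices.}\tag{2}$$

*The general case.* Take any $a\in A\setminus H_0$, and put $X=A-a$ and $D=X\cup B$. By (1), $f(X)=f(B)=t$. Neither set is accepted in $D$, so every kernel of $D$ meets both $X$ and $B$.

Group the kernels of $D$ in pairs, leaving at most one alone. The two kernels of a pair share a state, which lies in one of the parts $X$, $B$. Select that state, and select one state of each of the two kernels in the other part. For an unpaired kernel, select one state in each part. We obtain $X'\subseteq X$ and $B'\subseteq B$, each meeting all kernels of $D$, with
$$|X'|+|B'|\le\lceil3k/2\rceil.$$

By Proposition 1,
$$t\ge f(B')\ge f(D\setminus B')\ge f(X)=t,$$
so $|Q|\le|B'|$ by the choice of $Q$. Likewise,
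$$t\ge f(X')\ge f(D\setminus X')\ge f(B)=t.$$
Since $D\setminus X'=C\setminus(X'+a)$, statement (2) applies with $H=X'+a$.

Thus each pair $(A,a)$ is determined, up to $k$ choices, by a triple $(Q,X',a)$ with $|Q|+|X'|\le\lceil3k/2\rceil$. There are $O(n^{\lceil3k/2\rceil+1})$ such triples. Each $A$ occurs with at least $|A|-k+1\ge|A|/k$ states $a$, and the bound follows.

*Weak AND.* By Proposition 1, some subset of $A$ with at most $k-1$ states meets all kernels of $C$. Let $H$ be an inclusion-minimal such subset, and put $M=C\setminus H$. Then $t\le f(M)\le f(H)\le t$, so (2) applies. We claim that $|H|+|Q|\le k$.

For each $h\in H$, the minimality of $H$ gives a kernel $T_h$ of $C$ with $T_h\cap H=\{h\}$. These kernels are distinct.

For each $q\in Q$ we have $f(Q-q)<f(Q)$. Weak AND gives $f(M-q)<f(M)=t$, so $H+q$ is accepted in $C$. As $H$ is not accepted, there is a kernel $T_q$ with $q\in T_q\subseteq H+q$. These kernels are also distinct.

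If $T_h=T_q$, this kernel is $\{h,q\}$. Two such coincidences would give disjoint kernels, so there is at most one. The kernel $A$ differs from every $T_q$. If $|H|\ge2$, it also differs from every $T_h$, and then $k\ge(|H|+|Q|-1)+1$. If $|H|=1$, then $k\ge|Q|+1$. The claim holds in both cases.

There are therefore $O(n^k)$ long reasons, each with at most $n$ states.

*Weak OR.* Take $a\in A\setminus H_0$. Since $f(A)>f(A-a)$, Weak OR gives $f(H_0+a)>f(H_0)=t$. But $H_0+a$ has at most $k$ states, so it is a proper subset of $A$. This is a contradiction, and no long reason exists.

*Description.* List the members of $\mathcal F$ in order of value, marking equal values. This takes $O(n^d\log n)$ bits and determines the policy of $f^*$. ∎

## 5. FUNCTIONS WITHOUT TIES

In the absence of ties the exponent can be determined, and Shafer's theory suffices to represent every policy.

**Theorem 2.** *Let $k\ge3$, $n\ge4$, $m=\lfloor n/4\rfloor$ and $J=\sum_{i=1}^{k-1}\binom ni$.*

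1. *Every tie-free confidence function of width at most $k$ is equivalent to a big-stepped belief function whose focal sets have at most $k-1$ states. It is also equivalent to a plausibility function.*
2. *The number $N$ of policies of such functions satisfies*
$$m\binom{m}{k-2}\ \le\ \log N\ \le\ \log J!\,.$$

*For fixed $k$, therefore, $\log N$ is $\Omega(n^{k-1})$ and $O(n^{k-1}\log n)$.*

**Proof.** *Belief functions and the upper bound.* List the non-empty events with at most $k-1$ states as $F_1,\dots,F_J$, in non-decreasing order of $f$. Give $F_i$ a mass proportional to $2^i$.

Let $X,Y$ be disjoint with $f(X)>f(Y)$. Proposition 1 gives $F_i\subseteq X$ with $f(F_i)\ge f(Y)$, and this inequality is strict because $f$ is tie-free. All focal subsets of $Y$ then precede $F_i$, so $Bel(X)>Bel(Y)$. Since $f$ has no ties, this proves equivalence. The policy depends only on the list, so $N\le J!$.

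*Plausibility functions.* Order all events linearly, in agreement with $f$ and with inclusion. Let $\rho(A)$ be the number of events ranked above $S\setminus A$. The map $\rho$ is injective and increases strictly with inclusion.

Put $\beta(\emptyset)=0$ and $\beta(A)=2^{\rho(A)}$ for $A\ne\emptyset$. For non-empty $A$ we have $\beta(A)>\sum_{F\subsetneq A}\beta(F)$. By induction, the masses $\mu(A)=\beta(A)-\sum_{F\subsetneq A}\mu(F)$ lie between 0 and $\beta(A)$. So $\beta/\beta(S)$ is a belief function. Its dual plausibility function induces the chosen linear order, and is thus equivalent to $f$.

*The lower bound: construction.* Put $r=k-2$. Take $2m$ *leading* states $y_i,z_i$, for $1\le i\le m$. Take a further set $U$ of $2m$ states, arranged in $m$ pairs of *twins*. The twins of the $j$-th pair have *height* $j$. At most three states remain.

Consider the triples $(i,R,j)$ in which $1\le i,j\le m$ and $R\subseteq U$ consists of $r-1$ states of height greater than $j$. There are at least $m\binom mr$ of them. For each triple choose, arbitrarily, a *preferred* twin of height $j$.

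For $E\subseteq U$, let $b(E)$ be the greatest height in $E$, with $b(\emptyset)=0$. Put $a_i(E)=-1$ if $|E|<r$. Otherwise let $j$ be the $r$-th largest height in $E$, counted with multiplicity. Let $R$ be the set of states of $E$ with height greater than $j$, so that $|R|$ is $r-1$ or $r-2$. Put
$$a_i(E)=\begin{cases}j-\frac13&\text{if }|R|=r-1\text{ and }E\text{ lacks the twin preferred for }(i,R,j),\\[2pt] j+\frac13&\text{otherwise.}\end{cases}$$

The function $a_i$ is monotonic. Indeed, adding a state either increases $j$ or leaves it unchanged. In the latter case, if $|R|=r-2$, both twins of height $j$ are already present and the value stays $j+\frac13$. If $|R|=r-1$, then $R$ is unchanged and the value cannot fall. Note also that $a_i$ and $b$ have no value in common.

The values of $f$ will be pairs, ordered lexicographically and then mapped to the reals. If $A$ contains a leading state, let $i$ be the largest index of such a state, and put
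$$f(A)=\begin{cases}(i,\ a_i(A\cap U))&\text{if }y_i\in A,\ z_i\notin A,\\ (i,\ b(A\cap U))&\text{if }z_i\in A,\ y_i\notin A,\\ (i,\ m+1)&\text{if }y_i,z_i\in A.\end{cases}$$
If $A$ has no leading state, put $f(A)=(0,\sum_{s\in A}2^{\nu(s)})$, for a fixed numbering $\nu$ of the states. The function $f$ is monotonic and tie-free.

*The lower bound: width.* A non-empty context without leading states has a single kernel, its state of largest number. Now let $i$ be the largest index of a leading state in the context $C$. If only one of $y_i,z_i$ lies in $C$, that state forms the only kernel.

Suppose both lie in $C$, and put $E=C\cap U$. If $|E|<r$, the only kernel is $\{z_i\}$. Otherwise let $j$ and $R$ be defined from $E$ as above. Let $K$ consist of the $r$ highest states of $E$. If two twins compete for the last place, take the one preferred for $(i,R,j)$. For every partition $E=X\cup Y$ we claim that
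$$a_i(X)>b(Y)\iff K\subseteq X.\tag{3}$$

If $K\subseteq X$, then $a_i(X)\ge j-\frac13$ and $b(Y)\le j$. Equality $b(Y)=j$ occurs only when $Y$ contains the rejected twin, and then $a_i(X)=j+\frac13$.

Conversely, if $Y$ meets $R$, then $b(Y)\ge j+1>a_i(X)$. If $Y$ avoids $R$ but meets $K$, then $b(Y)=j$. In that case $X$ either has fewer than $r$ states of height at least $j$, or lacks the preferred twin. So $a_i(X)\le j-\frac13$. This proves (3).

It follows that the kernels of $C$ are
$$\{y_i,z_i\},\qquad K+y_i,\qquad \{z_i,u\}\ \text{ for }u\in K.$$
There are $r+2=k$ of them.

Finally, let $u,u'$ be the twins of height $j$. By (3), $f(R\cup\{y_i,u\})>f(\{z_i,u'\})$ exactly when $u$ is preferred for $(i,R,j)$. Different choices of preferred twins therefore give different policies. ∎

Part (1) transfers the lower bound to belief functions and to plausibility functions. It also shows, with part (2), that focal sets of $k-1$ states are needed for fixed $k$ and large $n$. Indeed, big-stepped belief functions with smaller focal sets have only $2^{O(n^{k-2}\log n)}$ policies. Taking $k-2=\lfloor m/2\rfloor$ in part (2) shows that exponentially many bits are needed when the width is unrestricted.

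The proof of part (1) also works for $k=2$, where it shows that tie-free functions have at most $n!$ policies. Example 4 has $2^{\Omega(n^2)}$ policies of that width, so ties can raise the exponent.

## 6. PROBABILITIES

Big-stepped probabilities with distinct positive masses have width 1 and yield $n!$ policies, one for each ranking of the states. Allowing a fixed number of belief sets adds only a bounded number of bits per state.

**Theorem 3.** *Let $N_P(n,k)$ be the number of policies of probability measures of width at most $k$ on $n$ states. For $2\le k\le n$,*
$$\log\frac{N_P(n,k)}{n!}=O\big(nk\,\min\{k\log k,\ \log n\}\big),$$
*with an absolute constant. For $6\le k\le n$, the same quantity is at least $nk/54$.*

We use two classical results.

- *Sunflower lemma* (Erdős and Rado 1960). Among more than $w!\,(q-1)^w$ distinct sets of size at most $w$, there are $q$ whose pairwise intersections all coincide.
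- *Sign patterns* (see Edelsbrunner 1987). A family of $h\ge n$ linear forms on $\mathbb R^n$ has at most $\sum_{i\le n}2^i\binom hi\le(2eh/n)^n$ patterns of signs in $\{-,0,+\}$.

Let $P$ give the states $s_1,\dots,s_n$ masses $p_1\ge\dots\ge p_n>0$, and put $\tau_j=\sum_{i>j}p_i$. For $x\in\{-1,0,1\}^j$, write $x\cdot p=\sum_{i\le j}x_ip_i$. The policy of $P$ amounts to the signs of $x\cdot p$ for the vectors of length $n$.

Call a vector $x$ of length $j$ *open* if $|x\cdot p|<\tau_j$. Prefixes of open vectors are open, by the triangle inequality. The empty vector is open, and no vector of length $n$ is.

**Proposition 3.** *If $P$ has width at most $k$, then for each length $j$:*

1. *at most $k$ open vectors have any given support;*
2. *an open vector has at most $2k$ non-zero entries;*
3. *there are at most $L$ open vectors, where $L$ depends only on $k$ and $\log L=O(k\log k)$.*

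**Proof.** Let $x$ be open, and let $X$ and $Y$ be the sets of states where it equals $1$ and $-1$. Consider the context $C=X\cup Y\cup\{s_{j+1},\dots,s_n\}$. Here $X$ is not accepted, whereas $C\setminus Y$ is.

Add $s_{j+1},s_{j+2},\dots$ to $X$ until an accepted event $T$ is first reached. The last state added has the least mass in $T$, so $T$ is a kernel. The context depends only on the support of $x$, and $T\cap\{s_1,\dots,s_j\}=X$. This proves (1).

By Proposition 1, $T$ contains a set $H$ with $|H|\le k-1$ and $P(H)\ge P(C\setminus H)$. All masses are positive, so adding any state of $T\setminus H$ makes $H$ accepted. Hence $|X|\le|T|\le k$. Applying this to $-x$ gives $|Y|\le k$, which proves (2).

For (3), put $g=\lfloor\log k\rfloor+1$ and $L=2\cdot4^k\,(2k)!\,(2g)^{2k}$. Suppose there are more than $L$ open vectors. By symmetry, at least half of them satisfy $x\cdot p\ge0$. By (2), each agrees on its support with a uniformly random vector of $\{-1,1\}^j$ with probability at least $4^{-k}$. So more than $(2k)!\,(2g)^{2k}$ of them satisfy $x\cdot p\ge0$ and agree with one common sign vector. Their supports are distinct.

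The sunflower lemma selects $2g$ of them whose supports have a common pairwise intersection. Number these so that
$$0\le x^1\cdot p\le\dots\le x^{2g}\cdot p<\tau_j.$$
The differences $\delta^i=x^{2i}-x^{2i-1}$, for $1\le i\le g$, are non-zero, have entries in $\{-1,0,1\}$, and have disjoint supports. Moreover $\sum_i|\delta^i\cdot p|<\tau_j$. The $2^g>k$ vectors $\sum_i\pm\delta^i$ are therefore distinct, open, and have the same support. This contradicts (1). ∎

**Proof of Theorem 3.** *Upper bound.* Fix a ranking of the states by mass and the number of null states. There are at most $n\cdot n!$ choices. Null states affect no comparison, and the bound below increases with $n$. So we may assume that all masses are positive.

A *test* records the signs of $x\cdot p-\tau_j$ and $x\cdot p+\tau_j$, for a vector $x$ of length $j$ whose prefix of length $j-1$ is open. By induction on $j$, the tests determine all open vectors.

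They also determine the policy. Given a vector of length $n$, let $x$ be its shortest non-open prefix, say of length $j$. This prefix has been tested. If $x\cdot p>\tau_j$, the full sum is positive. If $x\cdot p=\tau_j$, the full sum is zero when all remaining entries are $-1$, and positive otherwise. The negative cases are symmetric.

Let $V_j$ be the union of the supports of the open vectors of length $j$. By Proposition 3, $|V_j|\le v$, where $v=\min\{2kL,n\}$. Since prefixes of open vectors are open, the lengths $j$ with $i\in V_j$ form an interval that starts at $i$, or is empty. The sizes of these $n$ intervals sum to at most $vn$. Hence the sequence $(V_j)$ takes at most
$$\binom{vn+n}{n}\le\big(e(v+1)\big)^n$$
values.

Fix this sequence. A tested vector of length $j$ has at most $2k$ non-zero entries before position $j$, all in $V_{j-1}$. So all tests involve a fixed family of at most $6n(2v+1)^{2k}$ linear forms in $p$. These have at most $\big(12e(2v+1)^{2k}\big)^n$ sign patterns. Altogether $N_P(n,k)\le n!\,2^{O(nk\log v)}$, which is the stated bound.

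*Lower bound.* Put $b=\lfloor(k-2)/4\rfloor$, and choose arbitrary integers $c_1,\dots,c_b$ in $[0,2^b-1]$. A *block* has $2b+1$ states, with weights
$$1,2,\dots,2^{b-1},\qquad w_0=2^b,\qquad w_i=w_0+\dots+w_{i-1}+c_i+\tfrac12\quad(1\le i\le b).$$
The policy determines each $c_i$. Indeed, it compares $w_i$ with $w_0+\dots+w_{i-1}$ plus any subset sum of the first $b$ weights.

If $w_0$ is removed, each remaining weight exceeds the sum of the smaller ones. All the inequalities just used are strict. We may therefore perturb the weights slightly, preserving these inequalities and the ranking of the states, so that distinct events of the block have distinct weights.

The block has width at most $4b+2\le k$. To see this, fix a context and note that its events avoiding $w_0$ are ordered lexicographically by weight. Let $X_0$ be the lightest of them that exceeds a given threshold. Any heavier one contains a set of the form
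$$\{s\}\cup\{\text{states of }X_0\text{ heavier than }s\},\qquad s\notin X_0,$$
and this set also exceeds the threshold. So at most $2b+1$ of these events are minimal above the threshold. Apply this once to the kernels that avoid $w_0$, and once to those that contain it.

Now form $\lfloor n/(2b+1)\rfloor$ blocks with independent choices of the $c_i$, and make each remaining state a block by itself. Scale the blocks so that every difference between distinct events of a block exceeds the total weight of the later blocks. Then normalize. In every context, acceptance is decided by the first block that the context meets, so the width is at most $k$.

The ranking of the states and all the $c_i$ can be recovered from the policy. Hence
$$\log\frac{N_P(n,k)}{n!}\ \ge\ b^2\Big\lfloor\frac n{2b+1}\Big\rfloor\ \ge\ \frac{nb}{6}\ \ge\ \frac{nk}{54}.\qquad∎$$

For fixed $k\ge6$, there are thus $n!\,2^{\Theta(n)}$ probabilistic policies. At $k=n$ there are $2^{\Theta(n^2)}$. The latter exponent has the same order as for probabilities of unrestricted width, whose policies are sign patterns of $3^n$ linear forms. Linearly many belief sets therefore reach this order, although the uniform probability needs $\binom n{\lfloor n/2\rfloor+1}$ of them.

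## 7. SUMMARY AND CONCLUSIONS

Unions of belief sets give a graded compromise between logical and numerical models of belief. For any fixed number of sets, the conditional beliefs of a numerical confidence function keep a representation of polynomial size. Both the bound on the number of sets and the complete ordering of events are needed for this.

The compromise also separates the uncertainty theories. For fixed $k$, a probabilistic policy consists of a ranking of the states and boundedly many further bits per state. Belief functions and plausibility functions reach a description size whose degree grows with $k$. Without ties, that degree is $k-1$ for $k\ge3$, and either class represents every policy.

Some gaps remain. We have not determined the exact exponent when ties are allowed, nor whether it is $k+O(1)$ for arbitrary confidence functions. The logarithmic factor in Theorem 2 is unresolved. Finally, the lower bound of Theorem 3 suggests that $k$ belief sets are worth $\Theta(k)$ bits per state for probabilities when $6\le k\le n$. Our upper bound exceeds this by a factor of order $\min\{k\log k,\log n\}$.

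## References

S. Benferhat, D. Dubois, H. Prade (1999). Possibilistic and standard probabilistic semantics of conditional knowledge bases. *Journal of Logic and Computation* 9, 873–895.

D. Dubois, H. Fargier, H. Prade (1998). Comparative uncertainty, belief functions and accepted beliefs. *Proc. UAI'98*. arXiv:1301.7371.

D. Dubois, H. Fargier, H. Prade (2004). Ordinal and probabilistic representations of acceptance. *Journal of Artificial Intelligence Research* 22, 23–56.

D. Dubois, H. Prade (1995). Numerical representations of acceptance. *Proc. UAI'95*, 149–156. arXiv:1302.4944.

D. Dubois, H. Prade, A. Rico (2013). Qualitative capacities as imprecise possibilities. *Proc. ECSQARU 2013*, LNAI 7958, 169–180.

H. Edelsbrunner (1987). *Algorithms in Combinatorial Geometry*. Springer.

P. Erdős, R. Rado (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society* 35, 85–90.

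R. Fagin, J. Halpern (1988). Belief, awareness, and limited reasoning. *Artificial Intelligence* 34, 39–76.

N. Friedman, J. Halpern (1996). Plausibility measures and default reasoning. *Proc. AAAI'96*, 1297–1304.

M. Grabisch (2004). The Möbius transform on symmetric ordered structures and its application to capacities on finite sets. *Discrete Mathematics* 287, 17–34.

D. Kleitman, K. Winston (1982). On the number of graphs without 4-cycles. *Discrete Mathematics* 41, 167–172.

H. E. Kyburg (1961). *Probability and the Logic of Rational Belief*. Wesleyan University Press.

H. Leitgeb (2014). The stability theory of belief. *Philosophical Review* 123, 131–171.

D. Lewis (1982). Logic for equivocators. *Noûs* 16, 431–441.

K. Mierzewski (2025). Probabilistically stable revision and comparative probability: a representation theorem and applications. arXiv:2509.02495.

G. Shafer (1976). *A Mathematical Theory of Evidence*. Princeton University Press.

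P. Snow (1999). Diverse confidence levels in a probabilistic semantics for conditional logics. *Artificial Intelligence* 113, 269–279.

S. K. M. Wong, Y. Y. Yao, P. Bollmann, H. C. Bürger (1991). Axiomatization of qualitative belief structure. *IEEE Transactions on Systems, Man, and Cybernetics* 21, 726–734.
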